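\documentclass[a4paper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mx}{\mathbin{\bar{\otimes}}}
\newcommand{\Pb}{\overline{P}}

\begin{document}
\title{Sharp Delay Bounds and Long-Run Service Guarantees Based on Inter-Arrival-Time Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-domain stochastic network calculus derives service guarantees from constraints on packet arrival and departure times. Its simplest models, the inter-arrival-time (i.a.t) arrival curve and the inter-departure time (i.d) service curve, have been used through conversions that integrate their bounding functions. This paper analyzes them directly, for FIFO systems and without independence assumptions. For a superadditive i.a.t curve with any bounding function $h$, we determine the worst-case delay violation probability of each packet exactly under a deterministic service curve, and within a factor of two under an i.d service curve. For linear curves at load $\rho<1$ and deterministic service, a nontrivial bound covering all packets exists if and only if $\int_1^\infty h(y)\,dy/y$ is finite. This condition disappears if the inter-arrival times are stationary, or if violations are averaged over packets. In the averaged sense we prove all five basic properties for affine curves and arbitrary bounding functions, with leftover service restricted to flows that carry a positive share of the packets. We also show that the per-packet superposition property is false.
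\end{abstract}

\section{Introduction}
Stochastic network calculus bounds delay and backlog from partial, probabilistic descriptions of traffic and servers \cite{book}. Most of it is formulated in the \emph{space domain}, where one counts the traffic in a time interval. Xie and Jiang \cite{XJ} developed a \emph{time-domain} version, where one measures the time taken by a number of packets. They studied five basic properties: (P.1) service guarantees, (P.2) output characterization, (P.3) concatenation, (P.4) leftover service and (P.5) superposition.

The least demanding models in \cite{XJ} are the i.a.t arrival curve, which constrains one pair of packets at a time, and the i.d service curve, which constrains one departure at a time. Each of the five properties is stated there under some stronger model. In particular, the delay bound needs a virtual-system-delay (v.s.d) arrival curve. An i.a.t curve with bounding function $h$ is converted to one by integrating $h$, under the assumption that all iterated integrals of $h$ are finite. The later treatment \cite{XJX} keeps this conversion, applies a similar one to i.d curves, and covers four of the five properties. Jiang \cite{Jiang18} proved superposition directly for deterministic time-domain curves.

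In the space domain, the corresponding conversion goes back to Yaron and Sidi \cite{YS} and Starobinski and Sidi \cite{SS}. It is a union bound over a grid of interval lengths, and it also underlies the network service curve of \cite{CBL}. The closest later work is that of Liebeherr, Burchard and Ciucu \cite{LBC}, who used geometric grids to handle power-law envelopes. Union bounds can be very loose for particular traffic, and better bounds are available when more is known about the process \cite{CPS,Fan}. To our knowledge, the best bound implied by the curves alone has not been determined.

The objective of this paper is to determine that bound, and to obtain the five properties without integrating any bounding function. There are three main results.
\begin{enumerate}
\item For a superadditive i.a.t curve, a short recursion gives the exact worst-case delay tail under a deterministic service curve. Under an i.d service curve, the resulting bound is optimal within a factor of two (Theorems~\ref{exact} and \ref{delay}).
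\item For linear curves at load $\rho<1$, the worst-case waiting-time tail over all packets tends to zero exactly when $\int_1^\infty h(y)\,dy/y<\infty$ (Theorem~\ref{logmoment}). For stationary flows no such condition is needed, and the tail is bounded by a rescaled copy of $h$ itself (Theorem~\ref{average}).
\item If violations are measured by their long-run frequency, all five properties hold for affine curves with arbitrary bounding functions. Leftover service requires a positive share of the packets. The per-packet superposition property, stated in \cite[Theorem 8]{XJ}, fails even for independent flows (Theorem~\ref{super}).
\end{enumerate}

Sec.~\ref{sec2} fixes the notation and recalls the existing models. Sec.~\ref{sec3} relates the traffic models to each other and introduces their long-run versions. Sec.~\ref{sec4} proves the basic properties, and Sec.~\ref{sec5} concludes.

\section{Notation and Background}\label{sec2}
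All systems are lossless and first-in-first-out (FIFO), and packets have equal length. Flows and servers may be arbitrarily dependent.

\subsection{Notation}
Packet $n=0,1,\dots$ arrives at time $a(n)$ and departs at time $d(n)\ge a(n)$. Both sequences are non-decreasing. We write
\[
D(n)=d(n)-a(n),\qquad T_k(n)=a(n)-a(n-k)\quad(0\le k\le n).
\]
Flows are aggregated in order of arrival, with ties broken in any way that keeps the order within each flow. We put $[x]^+=\max\{x,0\}$ and $[x]_1=\min\{x,1\}$, and use $\#$ for cardinality and $|\cdot|$ for Lebesgue measure.

A \emph{curve} is a non-negative, non-decreasing function on $\{0,1,\dots\}$. A curve $\lambda$ is \emph{superadditive} if $\lambda(k+l)\ge\lambda(k)+\lambda(l)$, which forces $\lambda(0)=0$. The usual curves $[\tau k-b]^+$, with $\tau,b\ge0$, are superadditive. A \emph{bounding function} is a non-increasing function $\mathbb R\to[0,1]$ that equals $1$ on the negative axis. Formulas for bounding functions are understood to be truncated at $1$.

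Whenever two slopes $0<\sigma<\tau$ are given, we put
\[
\rho=\sigma/\tau,\qquad \eta=\tau-\sigma .
\]

\subsection{Max-plus and Min-plus Algebra Basics}
We use the two convolutions
\[
a\mx\gamma(n)=\max_{0\le m\le n}\{a(m)+\gamma(n-m)\},\qquad
f\otimes g(x)=\inf_{0\le y\le x}\{f(y)+g(x-y)\}.
\]
If $Z\le X+Y$ and the tails of $X$ and $Y$ are bounded by $f$ and $g$, then the union bound shows that the tail of $Z$ is bounded by $f\otimes g$. We call this the \emph{sum rule}.

The \emph{virtual delay} and the \emph{service error} with respect to a curve $\gamma$ are
\[
W_\gamma(n)=a\mx\gamma(n)-a(n)=\max_{0\le k\le n}\{\gamma(k)-T_k(n)\},\qquad
e_\gamma(n)=d(n)-a\mx\gamma(n).
\]
Thus $D=W_\gamma+e_\gamma$. For $\gamma(k)=\sigma k$ we write $W_\sigma$. This is the waiting time in a queue with constant service time $\sigma$.

\subsection{Preliminaries}
We need two classical deterministic facts. The first is the discrete form of Riesz's rising sun inequality \cite{Riesz}.

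\begin{lemma}\label{sun}
Let $u(0),\dots,u(n-1)\ge0$ and $c>0$. The number of $m<n$ such that $\sum_{v=s}^m u(v)\ge c\,(m-s+1)$ for some $0\le s\le m$ is at most $c^{-1}\sum_{v<n}u(v)$.
\end{lemma}
\begin{proof}
Select the largest such $m$ and an interval $[s,m]$ for it. Repeat among the indices below $s$. The selected intervals are disjoint and contain every such index. The number of integers in each is at most $c^{-1}$ times the sum of $u$ over it.
\end{proof}

The second is a level-crossing relation between packet counts and time. For a finite list of packets, let $A[s,t]$ be the number that arrive in $[s,t]$. Their \emph{workload} at service time $\sigma$ is
\begin{equation}\label{work}
V(t)=\sup_{s\le t}\{\sigma A[s,t]-(t-s)\}.
\end{equation}

\begin{lemma}\label{level}
For a finite list of packets and $x\ge0$,
\[
|\{t:V(t)>x+\sigma\}|\ \le\ \sigma\,\#\{m:W_\sigma(m)>x\}\ \le\ |\{t:V(t)>x\}|.
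\]
\end{lemma}
\begin{proof}
Take simultaneous arrivals one at a time. Packet $m$ raises $V$ from $W_\sigma(m)$ to $W_\sigma(m)+\sigma$. Between arrivals, $V$ falls at unit rate until it reaches zero. For $w\ge0$, the function $[V-w]^+$ starts and ends at zero, so its total decrease equals its total increase:
\[
|\{t:V(t)>w\}|=\sum_m\min\{\sigma,[W_\sigma(m)+\sigma-w]^+\}.
\]
Take $w=x+\sigma$ and $w=x$.
\end{proof}

\subsection{Related Time-domain Results}
\begin{definition}\label{models}
\textbf{(Per-packet Models \cite{XJ}).} A flow has the i.a.t curve $\langle\lambda,h\rangle$ if, for all $0\le k\le n$ and $x\ge0$,
\[
P\{\lambda(k)-T_k(n)>x\}\le h(x).
\]
It has the v.s.d curve $\langle\lambda,h\rangle$ if $P\{W_\lambda(n)>x\}\le h(x)$ for all $n$ and $x\ge0$. A system provides the i.d curve $\langle\gamma,j\rangle$ if $P\{e_\gamma(n)>x\}\le j(x)$ for all $n$ and $x\ge0$.
\end{definition}

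The case $j(0)=0$ is that of a deterministic service curve. A v.s.d curve is also an i.a.t curve. Tail probabilities are right-continuous, so in Definition~\ref{models} we may and do take $h$ and $j$ right-continuous.

For an i.a.t curve $\langle\tau k,h\rangle$ and an i.d curve $\langle\sigma k,j\rangle$, Theorems 1 and 4 of \cite{XJ} give
\begin{equation}\label{old}
P\{D(n)>x\}\le j\otimes h^\eta(x),\qquad h^\eta(x)=h(x)+\frac1\eta\int_x^\infty h(y)\,dy,
\end{equation}
when all iterated integrals of $h$ are finite. We use (\ref{old}) only for comparison.

\section{Time-Domain Models}\label{sec3}
This section first determines what an i.a.t curve implies about the virtual delay of a given packet. It then does the same for the long-run fraction of packets.

\subsection{Inter-arrival-time Stochastic Arrival Curve}
Fix curves $\lambda,\gamma$, a bounding function $h$ and $x\ge0$. Give a block of integers $[i,l]$ the cost
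\[
c_x(i,l)=\begin{cases}0,&\gamma(l)\le x,\\ h\big(\lambda(i)-\gamma(l)+x\big),&\gamma(l)>x.\end{cases}
\]
The least total cost of a partition of $\{0,\dots,l\}$ into blocks is given by the recursion
\begin{equation}\label{rec}
F(-1)=0,\qquad F(l)=\min_{0\le i\le l}\{F(i-1)+c_x(i,l)\}.
\end{equation}
Since $c_x(i,l)$ is non-negative and non-decreasing in $l$, so is $F(l)$. Define
\[
\Psi_n(x)=[F(n)]_1,\qquad \Psi(x)=\lim_{n\to\infty}\Psi_n(x).
\]
Each cost is non-increasing and right-continuous in $x$, and hence so is $\Psi_n$.

\begin{theorem}\label{exact}
\begin{enumerate}
\item Every flow with the i.a.t curve $\langle\lambda,h\rangle$ satisfies $P\{W_\gamma(n)>x\}\le\Psi_n(x)$. In particular, it has the v.s.d curve $\langle\gamma,\Psi\rangle$.
\item If $\lambda$ is superadditive, then for all $n$ and $x\ge0$ the supremum of $P\{W_\gamma(n)>x\}$ over these flows equals $\Psi_n(x)$.
\end{enumerate}
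\end{theorem}
\begin{proof}
(1) If $\gamma(k)-T_k(n)>x$ for some $k\in[i,l]$, then $\gamma(l)-T_i(n)>x$. This event has probability at most $c_x(i,l)$. Sum over the blocks of an optimal partition.

(2) Put $p_k=[F(k)]_1-[F(k-1)]_1\ge0$. By (\ref{rec}),
\begin{equation}\label{pack}
\sum_{k=i}^l p_k\le F(l)-F(i-1)\le c_x(i,l),\qquad \sum_{k=0}^n p_k=\Psi_n(x).
\end{equation}
In particular, $p_k=0$ unless $\gamma(k)>x$. Let $K=k$ with probability $p_k$ for $0\le k\le n$, and let $K=-1$ otherwise. Set
\[
t_k=\begin{cases}\min\{\lambda(k),\gamma(K)-x\},&0\le k\le K,\\ \lambda(k),&K<k\le n.\end{cases}
\]
Then $0=t_0\le\dots\le t_n$. Define a flow by $a(n-k)=t_n-t_k$ for $0\le k\le n$, and $a(m)=a(m-1)+\lambda(m)$ for $m>n$. It has $T_k(n)=t_k$. We verify the i.a.t constraint for every pair of packets.

Consider first the pair $(n-i,n)$, and let $y\ge0$. The event $\lambda(i)-t_i>y$ requires $K\ge i$ and $\lambda(i)-\gamma(K)+x>y$. If no index in $[i,n]$ satisfies the last inequality in place of $K$, the event is empty. Otherwise let $l$ be the largest such index. By (\ref{pack}), the probability is at most $c_x(i,l)\le h(y)$.

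For a pair $(n-i,n-k)$ with $k\le i$, superadditivity and $t_k\le\lambda(k)$ give
\[
\lambda(i-k)-(t_i-t_k)\le\lambda(i)-t_i,
\]
so the previous case applies. A pair $m'<m$ with $m>n$ has $a(m)-a(m')\ge\lambda(m)\ge\lambda(m-m')$. Thus the flow has the required i.a.t curve.

When $K\ge0$ we have $W_\gamma(n)\ge\gamma(K)-t_K\ge x$. Hence $P\{W_\gamma(n)\ge x\}\ge\Psi_n(x)$. Apply this construction at $x'>x$ and let $x'\downarrow x$.
\end{proof}

Part (1) is the familiar grid argument \cite{YS,LBC} with the grid optimized. The new statement is part (2): no argument using only the i.a.t curve can do better. Attaining a union bound by making events disjoint is an idea of Lai and Robbins \cite{LR}. Here the arrival times must also be ordered, and all pairs of packets must meet their constraints at once.

For linear curves, $\Psi$ can be estimated from both sides. Let $I(z)=\int_z^\infty h(y)\,dy/y$.

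\begin{theorem}\label{logmoment}
Let $\lambda(k)=\tau k$ and $\gamma(k)=\sigma k$ with $0<\sigma<\tau$, and put $\delta=\eta/\sigma$. For $x>0$, $0<\theta<1$ and $z=(1-\theta)x/\rho$,
\begin{equation}\label{twosided}
\Big[\frac{I(x/\rho+\tau)}{\log(1/\rho)}\Big]_1\le\Psi(x)\le\sum_{r\ge0}h\big(z(1+\theta\delta)^r\big)\le h(z)+\frac{I(z)}{\log(1+\theta\delta)}.
\end{equation}
Consequently, $\Psi(x)\to0$ as $x\to\infty$ if $I(1)<\infty$, and $\Psi\equiv1$ otherwise.
\end{theorem}
\begin{proof}
Put $u_k=x+\eta k$ and $k_0=\lfloor x/\sigma\rfloor+1$, so that $x/\rho<u_{k_0}\le x/\rho+\eta$. The block $[0,k_0-1]$ is free, and $c_x(i,l)$ is non-increasing in $i$. Hence, for $n\ge k_0$, $F(n)$ is the least cost of a partition of $[k_0,n]$. In this range
\[
c_x(i,l)=h\big(u_i-\sigma(l-i)\big).
\]

For the upper bound, end a block that starts at $i$ at $l=i+\lfloor\theta u_i/\sigma\rfloor$. Its cost is at most $h((1-\theta)u_i)$, and $u_{l+1}\ge(1+\theta\delta)u_i$. Cutting the last block at $n$ does not raise its cost. This gives the series in (\ref{twosided}), and monotonicity of $h$ bounds the series by the integral.

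For the lower bound, put $v_k=u_k+\sigma$. If $F(n)<1$, every block of an optimal partition has cost below $1$, so the argument of $h$ is non-negative. For such a block, $\vartheta=\sigma(l+1-i)/v_i$ therefore lies in $(0,1]$, and
\begin{equation}\label{block}
c_x(i,l)=h\big((1-\vartheta)v_i\big),\qquad v_{l+1}=(1+\vartheta\delta)v_i\le v_i/\rho.
\end{equation}
Thus $c_x(i,l)\log(1/\rho)\ge\int_{v_i}^{v_{l+1}}h(y)\,dy/y$. Sum over the blocks, use $v_{k_0}\le x/\rho+\tau$, and let $n\to\infty$.
\end{proof}

\textbf{Example 1.} Let $h(y)=[Ay^{-\beta}]_1$ with $A,\beta>0$, and put
\[
C=\min_{0<\theta<1}\frac{(1-\theta)^{-\beta}}{1-(1+\theta\delta)^{-\beta}}
=\frac{(1-\rho)^\beta}{\big(1-\rho^{\beta/(\beta+1)}\big)^{\beta+1}}.
\]
The minimum is at the unique critical point, where $(1+\theta\delta)^{\beta+1}=1/\rho$. Then
\[
\big[CA\,(x/\rho+\tau)^{-\beta}\big]_1\le\Psi(x)\le CA\,(x/\rho)^{-\beta}.
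\]
The upper bound is the series in (\ref{twosided}). For the lower bound, (\ref{block}) shows that a block of cost below $1$ costs at least $CA(v_i^{-\beta}-v_{l+1}^{-\beta})$, and these terms telescope. So the worst-case tail is asymptotic to $C\,h(x/\rho)$. In comparison, the function $h^\eta$ in (\ref{old}) has order $x^{1-\beta}$ for $\beta>1$ and is trivial for $\beta\le1$.

\subsection{Long-run Stochastic Arrival and Service Curves}
The extremal flow in Theorem~\ref{exact} is designed against one packet. Often the quantity of interest is instead the fraction of packets that are late. For events $A(m)$ indexed by the packets, define
\[
\Pb\{A\}=\limsup_{n\to\infty}\frac1n\sum_{m<n}P\{A(m)\}.
\]
This is unaffected by finitely many terms or by a fixed shift of the index. It is monotone and finitely subadditive, so the sum rule holds for $\Pb$.

\begin{definition}
\textbf{(Long-run Models).} The long-run i.a.t, v.s.d and i.d curves are defined respectively by
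\[
\Pb\{\lambda(k)-T_k>x\}\le h(x)\ \text{ for each }k,\qquad
\Pb\{W_\lambda>x\}\le h(x),\qquad \Pb\{e_\gamma>x\}\le j(x),
\]
for all $x\ge0$.
\end{definition}

Each is implied by its per-packet counterpart. Violation frequencies have been used before, for example to regulate traffic \cite{KM} and to define delay targets \cite{Fan}. The next theorem assumes nothing about the decay of $h$.

\begin{theorem}\label{average}
Let $0<\sigma<\tau$. Put $\Phi(0)=1$ and, for $x>0$,
\begin{equation}\label{Phi}
\Phi(x)=\inf_{0<\theta\le1}\ \frac1\theta\Big(\frac1{1-\rho}+\frac\sigma x\Big)\,h\Big(\frac{(1-\theta)x}{\rho}\Big).
\end{equation}
\begin{enumerate}
\item A flow with the long-run i.a.t curve $\langle\tau k,h\rangle$ has the long-run v.s.d curve $\langle\sigma k,\Phi\rangle$.
\item If, in addition, its inter-arrival times are stationary, then $P\{W_\sigma(n)>x\}\le\Phi(x)$ for every $n$.
\item Conversely, let $x>0$, let $b>x/\sigma$ be an integer, and put $\theta=1-x/(\sigma b)$. Some flow with stationary inter-arrival times and the i.a.t curve $\langle\tau k,h\rangle$ has
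\[
\Pb\{W_\sigma>x\}\ge\min\Big\{\frac\theta2,\ \Big(\frac\theta{1-\rho}-\frac1b\Big)\,h\Big(\frac{x}{(1-\theta)\rho}\Big)\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Fix $x>0$ and $\theta$. Put $z=x/\rho$, $y=(1-\theta)z$ and $M=\lceil z/\eta\rceil$. We shall use the i.a.t constraint only at level $y$ and at lags up to $M$. Let
\[
R(m)=\max_{0\le r\le\min\{M,m\}}[\tau r-T_r(m)-y]^+ .
\]
As a function of $r$, the expression $\tau r-T_r(m)-y$ starts at $-y\le0$ and rises by at most $\tau$ per step. Therefore
\begin{equation}\label{R}
R(m)\le\tau\,\#\{1\le r\le\min\{M,m\}:\ \tau r-T_r(m)>y\}.
\end{equation}

Suppose $W_\sigma(m)>x$. Then $\tau k-T_k(m)>x+\eta k$ for some $k\le m$, and $\sigma k>x$. Write $k=qM+r$ with $0\le r<M$.
\begin{itemize}
\item If $\sigma r>x$, then $x+\eta r>z$, so $\tau k-T_k(m)>(q+1)z$. Put $k'=k$ and $q'=q+1$.
\item If $\sigma r\le x$, then $q\ge1$. Put $k'=qM$ and $q'=q$. Then
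\[
\tau k'-T_{k'}(m)\ge\tau k-T_k(m)-\tau r>x-\sigma r+q\eta M\ge qz.
\]
\end{itemize}
In both cases, the $k'$ inter-arrival times preceding packet $m$ split into $q'$ groups of at most $M$, ending at packets $m,m-M,\dots,m-(q'-1)M$. Hence
\[
q'z<\tau k'-T_{k'}(m)\le\sum_{i<q'}\big(y+R(m-iM)\big).
\]
So these $q'$ values of $R$ have average above $\theta z$. Lemma~\ref{sun}, applied to each residue class modulo $M$, gives
\[
\#\{m<n:W_\sigma(m)>x\}\le\frac1{\theta z}\sum_{m<n}R(m).
\]
Insert (\ref{R}), take expectations, divide by $n$ and let $n\to\infty$. This yields $\Pb\{W_\sigma>x\}\le\tau M h(y)/(\theta z)$. Finally, $\tau M/z\le1/(1-\rho)+\sigma/x$.

(2) We use Loynes' monotonicity argument \cite{Loynes}. The variable $W_\sigma(n)$ is distributed as $\max_{k\le n}\{\sigma k-T_k(n+1)\}$, which is at most $W_\sigma(n+1)$. So $P\{W_\sigma(n)>x\}$ is non-decreasing in $n$, and its limit is $\Pb\{W_\sigma>x\}$.

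(3) Put $g=h(\tau b)$, $J=\lceil\theta\sigma b/\eta\rceil-1$, $Q=b+1+J$ and $p=[gQ/b]_1$. Start with the arrival times $\tau m$, $m\in\mathbb Z$. Divide the packets into cycles of length $Q$, with a uniformly random phase. Modify each cycle independently with probability $p$, by postponing the packets in positions $0,\dots,b-1$ to the arrival time of position $b$. Retain the packets $m\ge0$.

The postponements $X(m)$ form a stationary sequence. They are at most $\tau b$, and are positive with probability $pb/Q\le g$, so their tail is bounded by $h$. Since $\tau k-T_k(n)=X(n-k)-X(n)\le X(n-k)$, the i.a.t constraint holds.

In a complete modified cycle, position $r\le b$ has $W_\sigma\ge\sigma r$. Position $b+i$, for $1\le i\le J$, has $W_\sigma\ge\sigma b-\eta i>x$. So at least $G=\theta b+J$ of its packets have $W_\sigma>x$, and
\[
\Pb\{W_\sigma>x\}\ge pG/Q=\min\{G/Q,\ gG/b\}.
\]
Now $G/Q\ge\theta b/(b+1)\ge\theta/2$ and $G/b\ge\theta/(1-\rho)-1/b$, while $\tau b=x/((1-\theta)\rho)$.
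\end{proof}

Taking $\theta=1/2$ in (\ref{Phi}) gives the simpler form
\begin{equation}\label{simple}
\Phi(x)\le\frac4{1-\rho}\,h\Big(\frac x{2\rho}\Big),\qquad x\ge\sigma.
\end{equation}

\textbf{Example 2.} Let $h$ tend to zero and be slowly varying, that is, $h(cy)/h(y)\to1$ for every $c>0$. Then the worst case of $\Pb\{W_\sigma>x\}$ is asymptotic to $h(x)/(1-\rho)$ as $x\to\infty$, both over all flows and over stationary flows. For the upper bound, fix $\theta$ close to $1$ in (\ref{Phi}). For the lower bound, take $b=\lceil cx/\sigma\rceil$ with $c$ large and fixed. This includes $h(y)\sim1/\log y$, for which Theorem~\ref{logmoment} rules out any nontrivial bound valid for all flows and all packets.

\section{Basic Properties}\label{sec4}
We now prove the five properties. Wherever a linear long-run v.s.d curve is assumed, Theorem~\ref{average} supplies it from an i.a.t curve of any larger slope.

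\subsection{Service Guarantees}
\begin{theorem}\label{delay}
\textbf{(Delay Bound).}
\begin{enumerate}
\item If a system provides the i.d curve $\langle\gamma,j\rangle$ to a flow with the i.a.t curve $\langle\lambda,h\rangle$, then for all $n$ and $x\ge0$,
\[
P\{D(n)>x\}\le[j\otimes\Psi_n(x)]_1 .
\]
\item If $\lambda$ is superadditive, the supremum of $P\{D(n)>x\}$ over all such flows and systems is at least half of this bound. It equals the bound if $j(0)=0$.
\item Let $\lambda(k)=\tau k$ and $\gamma(k)=L+\sigma k$ with $0<\sigma<\tau$. If both curves hold in the long-run sense, then
\[
\Pb\{D>L+x\}\le j\otimes\Phi(x).
\]
If the inter-arrival times are stationary and the i.d curve holds per packet, the same bound holds for $P\{D(n)>L+x\}$ for every $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
As in \cite{XJ}, write $D=W_\gamma+e_\gamma$. Parts (1) and (3) then follow from the sum rule and Theorems~\ref{exact} and \ref{average}.

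For (2) with $j(0)=0$, take $d=a\mx\gamma$ and apply Theorem~\ref{exact}(2). For general $j$, let $0<\varepsilon<\frac12[j\otimes\Psi_n(x)]_1$. The sets
\[
\{y\in\mathbb R:\Psi_n(y)>\varepsilon\},\qquad\{y\in\mathbb R:j(x-y)>\varepsilon\}
\]
are nonempty and cover $\mathbb R$. They are open, by monotonicity and right-continuity. Hence they share a point $y$.

By Theorem~\ref{exact}(2), some admissible flow has $P\{W_\gamma(n)>y\}>\varepsilon$. If $y<0$, every admissible flow does. Using auxiliary randomness, choose an event $H\subseteq\{W_\gamma(n)>y\}$ of probability $\varepsilon$, and set
\[
d(m)=a\mx\gamma(m)+[x-y]^+\,\mathbf 1_H\,\mathbf 1_{\{m\ge n\}}.
\]
This sequence is non-decreasing and is at least $a(m)$. It satisfies the i.d constraint because $j(w)\ge j(x-y)>\varepsilon$ for $w<x-y$. On $H$ we have $D(n)>x$, so the supremum is at least $\varepsilon$.
\end{proof}

For linear curves, the partition into singletons costs at most $\sum_{k\ge0}h(x+\eta k)$, so $\Psi\le h^\eta$. Part (1) is therefore never worse than (\ref{old}).

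Let $\mathcal B(n)=\#\{m<n:d(m)>a(n)\}$ be the backlog found by packet $n$. A delay bound gives a backlog bound by a standard argument.

\begin{theorem}\label{backlog}
\textbf{(Backlog Bound).} Suppose the input has the i.a.t curve $\langle\lambda,h\rangle$ and the tail of every $D(n)$ is bounded by $g$. Then $P\{\mathcal B(n)\ge k\}\le g\otimes h(\lambda(k))$ for $k\ge1$. The same holds with the hypotheses and the conclusion in the long-run sense.
\end{theorem}
\begin{proof}
By FIFO, $\mathcal B(n)\ge k$ implies $k\le n$ and $d(n-k)>a(n)$. The last inequality says that $D(n-k)+[\lambda(k)-T_k(n)]>\lambda(k)$. Apply the sum rule.
\end{proof}

\subsection{Output Characterization}
\begin{theorem}\label{output}
\textbf{(Output Characterization).} Under the hypotheses of Theorem~\ref{backlog}, in either sense, the output has the i.a.t curve $\langle\lambda,g\otimes h\rangle$ in the same sense.
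\end{theorem}
\begin{proof}
Since $d(n)\ge a(n)$, we have $\lambda(k)-[d(n)-d(n-k)]\le D(n-k)+[\lambda(k)-T_k(n)]$. Apply the sum rule.
\end{proof}

With $g$ from Theorem~\ref{delay}, the output has the same model and the same curve as the input.

\subsection{Concatenation Property}
The concatenation theorem of \cite{XJ} assumes a tail bound on $\max_{m\le n}e_\gamma(m)$ that is uniform in $n$. For stationary ergodic errors, this tail tends to $0$ or $1$, so the assumption is essentially deterministic. Ciucu and Schmitt \cite{CS} made this observation for the analogous space-domain traffic model. The usual remedy is to give up some rate and integrate the bounding functions \cite{CBL,XJX}. We also give up some rate, but in the long-run sense the integration is replaced by a constant factor.

\begin{theorem}\label{concat}
\textbf{(Concatenation Property).} Let $N$ systems be in tandem, and let system $i$ provide the long-run i.d curve $\langle L_i+\sigma_i k,j_i\rangle$ to its input. Let $\sigma=\max_i\sigma_i>0$ and $\tau>\sigma$. Then the tandem provides the long-run i.d curve $\langle\gamma,j\rangle$, where
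\[
\gamma(k)=\sum_{i=1}^N L_i+\tau k,\qquad j=\Big\lceil\frac1{1-\rho}\Big\rceil\,(j_1\otimes\dots\otimes j_N).
\]
\end{theorem}
\begin{proof}
Fix $x_1,\dots,x_N\ge0$. Let $d^0=a$, and let $d^i$ be the output of system $i$. Let $E_i$ be the set of packets whose service error at system $i$ exceeds $x_i$, and put $u(v)=\#\{i:v\in E_i\}$. Call packet $m$ \emph{clean} if
\begin{equation}\label{clean}
\tau\sum_{v=s}^m u(v)\le\eta\,(m-s)\qquad\text{for all }0\le s\le m.
\end{equation}
We show that a clean packet meets the guarantee, and then count the other packets.

Fix a clean $m$. Taking $s=m$ in (\ref{clean}) shows that $m$ lies in no $E_i$. For $s\le m$ and $0\le i\le N$, put
\begin{align*}
\phi_i(s)&=a(m)+W_\tau(m)-\tau(m-s)+\sum_{r=1}^i\big(L_r+x_r+\tau\,\#(E_r\cap[s,m])\big),\\
\psi_i(s)&=\max_{0\le v\le s}\{\phi_i(v)+\sigma(s-v)\},
\end{align*}
where $W_\tau$ refers to the input $a$. We claim that $d^i\le\psi_i$ on $[0,m]$. For $i=0$, the definition of $W_\tau$ gives $a\le\phi_0\le\psi_0$.

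Assume the claim for $i-1$ and fix $s\le m$. Let $t$ be the first index $\ge s$ outside $E_i$. Then $t\le m$ and $\#(E_i\cap[s,m])\ge t-s$. By FIFO and the induction hypothesis, there is $v\le t$ with
\[
d^i(s)\le d^i(t)\le L_i+x_i+\max_{w\le t}\{\psi_{i-1}(w)+\sigma(t-w)\}
=L_i+x_i+\phi_{i-1}(v)+\sigma(t-v).
\]
Let $v'=\min\{v,s\}$. The increments of $\phi_{i-1}$ are at most $\tau$, and $\sigma<\tau$. So, whether $v\le s$ or $v>s$,
\[
\phi_{i-1}(v)+\sigma(t-v)\le\phi_{i-1}(v')+\sigma(s-v')+\tau(t-s).
\]
Since $v'\le s$, we also have $\phi_i(v')\ge\phi_{i-1}(v')+L_i+x_i+\tau(t-s)$. Hence $d^i(s)\le\phi_i(v')+\sigma(s-v')\le\psi_i(s)$, which proves the claim.

By the claim and (\ref{clean}),
\[
d^N(m)-a\mx\gamma(m)\le\sum_i x_i+\max_{s\le m}\Big\{\tau\sum_{v=s}^m u(v)-\eta(m-s)\Big\}\le\sum_i x_i .
\]

Let $c=\lceil\tau/\eta\rceil=\lceil1/(1-\rho)\rceil$. If $m$ is not clean, then $c\sum_{v=s}^m u(v)>m-s$ for some $s$. Both sides are integers, so the left side is at least $m-s+1$. By Lemma~\ref{sun}, at most $c\sum_{v<n}u(v)$ of the first $n$ packets are not clean. Thus
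\[
\Pb\Big\{d^N-a\mx\gamma>\sum_i x_i\Big\}\le c\sum_i j_i(x_i).
\]
Take the infimum over the $x_i$ with a given sum.
\end{proof}

The factor cannot be replaced by a constant below $1/(1-\rho)$. To see this, take $N=2$, $a(m)=\tau m$, and both service curves equal to $\sigma k$. Let the first system apply the postponements from the proof of Theorem~\ref{average}(3), and let the second have zero service error. We may take $j_1=h$ and $j_2(0)=0$, so that $j_1\otimes j_2=h$. The error of the tandem is at least the waiting time at the second system, and Example 2 gives the assertion.

\subsection{Superposition Property}
A fixed packet of an aggregate has a random number within its own flow, whereas Definition~\ref{models} controls only fixed packet numbers. The derivation of \cite[Theorem 8]{XJ} through the space domain does not account for this. The next theorem shows that the obstruction is real, and that averaging removes it.

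\begin{theorem}\label{super}
\textbf{(Superposition Property).}
\begin{enumerate}
\item Let $h$ be positive everywhere, and let $b\ge1$ be an integer. There are two independent flows, each with the per-packet v.s.d curve $\langle k,h\rangle$, and a fixed $n$, such that their aggregate has $a(n+b)=a(n)$ with probability one. Hence a per-packet i.a.t or v.s.d curve $\langle\lambda',h'\rangle$ valid for all such aggregates has $h'(x)=1$ for all $x<\sup_k\lambda'(k)$.
\item Let flow $i=1,\dots,N$ have the long-run v.s.d curve $\langle\sigma_i k,h_i\rangle$, with $\sigma_i>0$. Put $1/\sigma=\sum_i1/\sigma_i$ and $w_i=\sigma_i/\sigma$. Then the aggregate has the long-run v.s.d curve $\langle\sigma k,h\rangle$, where $h=1$ below $N\sigma$ and
\[
h(N\sigma+x)=\inf\Big\{\sum_i w_i\,h_i(w_ix_i):\ x_i\ge0,\ \sum_i x_i=x\Big\},\qquad x\ge0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Choose an integer $M\ge b/h(b)$, and let $U$ be uniform on $\{1,\dots,M\}$. Put $n=2M+1$ and $t=n-U-\frac12>U$. Define $a_2(m)=m$ and
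\[
a_1(m)=\begin{cases}m,&m<U,\\ t,&U\le m\le U+b,\\ t+m-U,&m>U+b.\end{cases}
\]
The second flow has zero virtual delay. In the first, packet $m$ has virtual delay $m-U$ if $U<m\le U+b$, and zero otherwise. This is at most $b$, and is positive with probability at most $b/M\le h(b)$. So both flows have the stated curve.

Exactly $U$ packets of the first flow and $n-U$ of the second arrive before $t$. The batch at $t$ therefore occupies positions $n,\dots,n+b$ of the aggregate. It follows that $h'(x)=1$ for $x<\lambda'(b)$, and $b$ is arbitrary.

(2) Retain only the first $n$ packets of the aggregate, of which $n_i\le n$ belong to flow $i$. Let $V$ be the workload of all retained packets at service time $\sigma$. Let $V_i$ and $W^i$ be the workload and waiting times of those of flow $i$ at service time $\sigma_i$.

Since $\sum_i1/w_i=1$, equation (\ref{work}) gives $V\le\sum_iV_i/w_i$. Let $x=\sum_ix_i$. If $V(t)>N\sigma+x$, then $V_i(t)>\sigma_i+w_ix_i$ for some $i$. By both inequalities of Lemma~\ref{level},
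\[
\sigma\,\#\{m<n:W_\sigma(m)>N\sigma+x\}\le\sum_i\sigma_i\,\#\{m<n_i:W^i(m)>w_ix_i\}.
\]
Waiting times do not depend on later packets, so we may restore the full flows and replace each $n_i$ by $n$. Take expectations, divide by $\sigma n$ and let $n\to\infty$.
\end{proof}

\subsection{Leftover Service Characterization}
In \cite[Theorem 9]{XJ} the competing flow has a deterministic arrival curve. Here it is stochastic. A very sparse flow could place all its packets behind the bursts of its competitor, so we assume that the flow of interest carries a positive share of the packets.

\begin{theorem}\label{left}
\textbf{(Leftover Service).} Let a FIFO system provide the long-run i.d curve $\langle L+\sigma k,j\rangle$ to the aggregate of flows $F_1$ and $F_2$. Let $F_2$ have the long-run v.s.d curve $\langle\sigma_2k,h_2\rangle$ with $\sigma_2>\sigma>0$, and put $1/\sigma_1=1/\sigma-1/\sigma_2$. Let $\nu(m)$ be the position in the aggregate of packet $m$ of $F_1$, and suppose $P\{\nu(m)>\kappa m\}\to0$ for some constant $\kappa$. Then $F_1$ receives the long-run i.d curve $\langle L+\sigma_1(k+1),j_1\rangle$, where
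\[
j_1(x)=\kappa\inf_{0\le y\le x}\Big\{j(x-y)+\frac{\sigma_2}{\sigma_1}\,h_2\Big(\frac{\sigma_2y}{\sigma}\Big)\Big\}.
\]
\end{theorem}
\begin{proof}
Retain the first $n$ packets of the aggregate, and define $W^1$, $W^2$ and $V_2$ as in the previous proof. Consider a retained packet $m$ of $F_1$, with position $\nu=\nu(m)$ and arrival time $t$.

Suppose its $k$ predecessors in the aggregate include $k_i$ packets of $F_i$. They all arrive in $[t-T_k(\nu),t]$, so
\[
\sigma_1k_1-T_k(\nu)\le W^1(m),\qquad \sigma_2k_2-T_k(\nu)\le V_2(t).
\]
Add these with the weights $\sigma/\sigma_1$ and $\sigma/\sigma_2$, whose sum is one, and maximize over $k$. This gives
\[
W_\sigma(\nu)\le W^1(m)+\frac\sigma{\sigma_2}\big(V_2(t)-W^1(m)\big).
\]
Let $e$ and $e^1$ be the service errors of the aggregate and of $F_1$ for the curves in the statement. Since $\sigma_1=(\sigma/\sigma_2)(\sigma_1+\sigma_2)$,
\[
e^1(m)=e(\nu)+W_\sigma(\nu)-W^1(m)-\sigma_1\le e(\nu)+\frac\sigma{\sigma_2}\big(V_2(t)-W^1(m)-\sigma_1-\sigma_2\big).
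\]

Fix $0\le y\le x$ and put $z=\sigma_2y/\sigma$. If $e^1(m)>x$, then either $e(\nu)>x-y$ or
\begin{equation}\label{cross}
V_2(t)-W^1(m)-\sigma_1>z+\sigma_2 .
\end{equation}
The workload $V_2$ falls at most at unit rate. Under (\ref{cross}), it therefore exceeds $z+\sigma_2$ throughout
\[
[\,t+W^1(m),\ t+W^1(m)+\sigma_1).
\]
These intervals are disjoint for different $m$, being the service periods of $F_1$ in a queue with service time $\sigma_1$. By Lemma~\ref{level}, the number of retained packets of $F_1$ with $e^1>x$ is at most
\[
\#\{v<n:e(v)>x-y\}+\frac{\sigma_2}{\sigma_1}\,\#\{v<n:W^2(v)>z\},
\]
where the last count is taken in the full flow $F_2$.

Take $n=\lceil\kappa n'\rceil$. With probability tending to one, the first $n'$ packets of $F_1$ are all retained. The complementary event contributes $o(n')$ to their expected number of violations. Take expectations, divide by $n'$ and let $n'\to\infty$.
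\end{proof}

\subsection{Discussion}
In the long-run sense, Theorems~\ref{output}--\ref{left} take affine curves to affine curves. With Theorem~\ref{average}, they can be applied in succession as long as the conditions on slopes and shares are met. By (\ref{simple}), each new bounding function is at most a finite sum of rescaled and shifted copies of the old ones, for large arguments. So if the given bounding functions are $O(x^{-\beta})$ for some $\beta>0$, this remains true after any finite number of steps. Each use of the integral in (\ref{old}) would instead lose one power.

The optimality statements concern the worst case among all flows and systems with the given curves. Further information, such as a Markov structure, can give smaller bounds. Also, a long-run guarantee does not protect a specified packet. Theorems~\ref{logmoment} and \ref{super}(1) show that per-packet guarantees are not available in the same generality.

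\section{Conclusion}\label{sec5}
For superadditive i.a.t curves, we determined the worst-case delay tail exactly under deterministic service curves, and within a factor of two under i.d service curves. For linear curves below full load, finiteness of $\int_1^\infty h(y)\,dy/y$ is the exact condition for a nontrivial waiting-time bound covering all packets, and stationarity or averaging removes it. For affine curves, the long-run models have all five basic properties, with a positive-share condition for leftover service.

We have not closed the factor of two in Theorem~\ref{delay}, and we do not claim that the constants in Theorems~\ref{super}(2) and \ref{left} are optimal. Extending Theorem~\ref{average} and the network results to non-affine curves is left for future work.

\end{document}
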